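# A SHARP THRESHOLD FOR THE PROJECTION AND CONTRACTION METHOD IN BILEVEL SPLIT VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial projection and contraction method for bilevel split variational inequality problems has been analyzed when the mapping $S$ in the split constraint is generalized demimetric. We ask what the method really requires of $S$. To the operator $U=I-\lambda B^*(I-S)B$, with $S$ arbitrary, and to a lower bound $a$ for the averaging weights, we attach a number $\rho_a(U)\in[1,\infty]$. Let $\alpha\in(0,2)$ be the relaxation parameter of the method. If $\alpha\rho_a(U)<2$, the method converges strongly under convexity and demiclosedness conditions on the split constraint and standard conditions on the other data. If $\alpha\rho_a(U)>2$ and $\dim\ker B\ge2$, it fails for some choice of the cost operators and the remaining parameters. For bounded linear $S$, $\rho_0(U)$ is the infimum of the numbers $\rho\geq1$ for which $U$ has a unitary $\rho$-dilation. We also characterize the cost operators whose projected step is generalized demimetric uniformly over all constraint sets.

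**Keywords.** Bilevel split variational inequality problem; Generalized demimetric mapping; Passivity; Projection and contraction method; Unitary $\rho$-dilation.

## 1. INTRODUCTION

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $B:H_1\to H_2$ be a nonzero bounded linear operator. For $A:H_1\to H_1$, write
$$VI(C,A)=\{z\in C:\langle Az,x-z\rangle\ge0,\ \forall x\in C\}.$$
Given also $F_2:H_2\to H_2$, the split variational inequality problem of Censor et al. [1] asks for $z\in VI(C,A)$ with $Bz\in VI(Q,F_2)$. The set $VI(Q,F_2)$ consists of the fixed points of $P_Q(I-\nu F_2)$, $\nu>0$. This led Ugwunnadi et al. [2] to consider a mapping $S:H_2\to H_2$, a strongly monotone operator $F:H_1\to H_1$, and the bilevel split variational inequality problem (BSVIP):
$$\text{Find } x^*\in\Gamma \text{ such that } \langle Fx^*,z-x^*\rangle\ge0,\quad\forall z\in\Gamma, \tag{1.1}$$
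where $\Gamma:=VI(C,A)\cap\Omega$ and $\Omega:=\{z\in H_1:Bz\in Fix(S)\}$.

Their method first applies the projection and contraction step of He [3], with relaxation parameter $\alpha\in(0,2)$, at an inertial point. From the resulting point $v_n$ it computes, for a constant step size $\lambda$,
$$u_n=Uv_n,\qquad x_{n+1}=a_nx_n+(1-a_n)u_n-b_n\sigma Fu_n,\qquad U:=I-\lambda B^*(I-S)B. \tag{1.2}$$
The analysis in [2] assumes that $S$ is $\kappa$-generalized demimetric [4], with $\kappa>0$, and that $\bar\kappa:=\lambda\kappa\|B\|^2<2$. The two steps are then separately quasi-nonexpansive.

The widest parameter range that we know for such compositions is due to Cegielski [5, Theorem 3.8]; see also Bartz et al. [6] and Cegielski et al. [7]. If $\alpha\bar\kappa<4$, the product of an $\alpha$-relaxed cutter and a $\bar\kappa$-relaxed cutter with a common fixed point is a relaxed cutter. Its averaged iteration, which has no upper level, is then covered when
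$$\alpha\bar\kappa<4,\qquad \limsup_{n\to\infty}(1-a_n)\,\frac{4(\alpha+\bar\kappa-\alpha\bar\kappa)}{4-\alpha\bar\kappa}<2. \tag{1.3}$$
All these results see $S$ only through $\kappa$. It is therefore natural to ask:

*For which mappings $S$, and for which $\alpha$, does the method solve (1.1) whatever the other data are? Is the demimetric hypothesis needed at all?*

We answer this question with an inequality along finite chains of points, which defines a number $\rho_a(U)$ depending only on $U$, $\Omega$ and a lower bound $a$ for the weights $a_n$. Our results are the following.

* If $\alpha\rho_a(U)<2$, the method converges strongly under Assumption 3.1 (Theorem 3.1). No continuity or demimetric property of $S$ is assumed. The range (1.3) is a special case.
* If $\alpha\rho_a(U)>2$ and $\dim\ker B\ge2$, the method fails for some monotone $A$ and some admissible choice of the remaining parameters (Theorem 3.2).
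* For bounded linear $S$ and $a=0$, the chain inequality says exactly that $U$ has a unitary $\rho$-dilation in the sense of Sz.-Nagy and Foiaş [8] (Theorem 4.1).
* For $\alpha>1$ and $\dim\ker B\geq2$, convergence for all data forces a demimetric inequality for $U$. For $\alpha<1$ it does not, and Lagrangian saddle operators become admissible (Proposition 4.1, Theorem 4.2 and Example 4.2).
* The mappings $P_Q(I-\nu F_2)$ are generalized demimetric with a constant independent of $Q$, for some $\nu$, exactly when $F_2$ is cocoercive up to a scaling of its values (Theorem 4.3).

The chain inequality is a passivity condition, and our Lyapunov function starts from the required supply of Willems [9]. Related ideas were applied to optimization algorithms by Lessard et al. [10]. Converse passivity theorems for input-output maps were proved by Khong and van der Schaft [11], and the numerical radius was used as a convergence criterion for linear equations by Xie et al. [12]. Two further difficulties arise here. The required supply need not be finite or continuous, yet the selection of $x^*$ requires a first-order estimate in the original inner product. Also, the destabilizing feedback has to be the projection and contraction step of one fixed operator.

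## 2. PRELIMINARIES

An operator $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. If $A$ is also continuous, then $z\in VI(C,A)$ if and only if $z\in C$ and $\langle Ax,x-z\rangle\ge0$ for all $x\in C$; see [13]. In particular, $VI(C,A)$ is closed and convex.

A mapping $S$ with a fixed point is *$\kappa$-generalized demimetric*, where we always take $\kappa>0$, if
$$\|s-Ss\|^2\le\kappa\langle s-Ss,s-s^*\rangle,\quad\forall s,\ \forall s^*\in Fix(S).$$

For $\rho\ge1$, put
$$q_\rho(y,v):=2\langle y,v-y\rangle+\rho\|v-y\|^2=\|v\|^2-\|y\|^2+(\rho-1)\|v-y\|^2 .$$

**Definition 2.1.** Let $a\in[0,1)$. An *$a$-chain* for $U$ consists of points $y_0,\dots,y_N$, arbitrary points $v_0,\dots,v_{N-1}$ and weights $t_i\in(0,1-a]$ such that
$$y_{i+1}=(1-t_i)y_i+t_iUv_i,\qquad 0\le i<N.$$
We call $U$ *$(\rho,a)$-passive at $p$* if every $a$-chain with $y_0=p$ satisfies
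$$\sum_{i<N}t_i\,q_\rho(y_i-p,v_i-p)\ge0. \tag{2.1}$$
The sum in (2.1) is the *cost* of the chain. Finally, with $\inf\emptyset=\infty$,
$$\rho_a(U):=\inf\{\rho\ge1: U\text{ is }(\rho,a)\text{-passive at every }p\in\Omega\}.$$

Passivity is preserved when $\rho$ or $a$ increases. The next lemma is essentially [2, Lemma 3.3].

**Lemma 2.1.** *Let $A$ be pseudomonotone and Lipschitz continuous on $H_1$, and suppose that*
$$\|Az\|\le\liminf_{n\to\infty}\|Az_n\|\quad\text{whenever } \{z_n\}\subset C,\ z_n\rightharpoonup z. \tag{2.2}$$
*Let $w_n=P_C(y_n-\tau_nAy_n)$ with $\inf\tau_n>0$. If $y_n\rightharpoonup z$ and $y_n-w_n\to0$, then $z\in VI(C,A)$.*

*Proof.* We have $w_n\rightharpoonup z\in C$. We may assume $Az\ne0$, so that $\liminf\|Aw_n\|>0$. Fix $x\in C$. The projection inequality and Lipschitz continuity give $\langle Aw_n,x-w_n\rangle\ge-\varepsilon_n$ with $0\le\varepsilon_n\to0$. The points $x_n'=x+\varepsilon_nAw_n/\|Aw_n\|^2$ tend to $x$ and satisfy $\langle Aw_n,x_n'-w_n\rangle\ge0$. Hence $\langle Ax_n',x_n'-w_n\rangle\ge0$, and in the limit $\langle Ax,x-z\rangle\ge0$. □

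**Lemma 2.2.** [14] *Let $V_n\ge0$, $r_n\in(0,1)$, $\sum r_n=\infty$ and $V_{n+1}\le(1-r_n)V_n+r_ns_n$. Suppose that $\limsup_k s_{n_k}\le0$ along every subsequence with $\liminf_k(V_{n_k+1}-V_{n_k})\ge0$. Then $V_n\to0$.*

A bounded linear operator $U$ on a complex Hilbert space $H$ has a *unitary $\rho$-dilation* if there is a unitary operator $W$ on a Hilbert space containing $H$ such that $U^n=\rho P_HW^n|_H$ for all $n\ge1$. For a real space we apply this to the complexification. The case $\rho=1$ means $\|U\|\le1$, and $\rho=2$ means that the complex numerical radius is at most $1$ [8, Section I.11].

**Lemma 2.3.** [8, Theorem I.7.1] *Let $T_n$, $n\in\mathbb Z$, be bounded operators on a complex Hilbert space $H$ with $T_0=I$ and $T_{-n}=T_n^*$. If $\sum_{i,j}\langle T_{i-j}\xi_j,\xi_i\rangle\ge0$ for all finite families $\{\xi_i\}\subset H$, then $T_n=P_HW^n|_H$ for some unitary operator $W$ on a space containing $H$.*

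## 3. MAIN RESULTS

Throughout this section, $\lambda>0$ and $a\in[0,1)$ are fixed, and $U$ is given by (1.2).

**Assumption 3.1.**

(A1) $C$ is closed and convex, and $\Gamma\ne\emptyset$.

(A2) $A$ is pseudomonotone and $K$-Lipschitz continuous on $H_1$, and satisfies (2.2).

(A3) $F$ is $\beta$-strongly monotone and $L$-Lipschitz continuous.

(A4) $\Omega$ is closed and convex, and $z\in\Omega$ whenever $z_n\rightharpoonup z$ and $z_n-Uz_n\to0$.

(A5) $a_n,b_n\in(0,1)$, $b_n\to0$, $\sum b_n=\infty$, $0<c_n=o(b_n)$, and $a<\liminf a_n\le\limsup a_n<1$.

Under these conditions, (1.1) has a unique solution $x^*$.

Condition (A4) holds in the setting of [2], where $S$ is $\kappa$-generalized demimetric and $I-S$ is demiclosed at $0$. Indeed, $Fix(S)$ is then closed and convex [4], and $\lambda\|(I-S)Bz\|^2\le\kappa\langle z-Uz,z-p\rangle$ for $p\in\Omega$. It also holds if $B$ is surjective, $Fix(S)$ is closed and convex, and $I-S$ is demiclosed at $0$, since $B^*$ is then bounded below. For bounded linear $S$, it just says that $Fix(U)=\Omega$.

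The following is the method of [2] with $\lambda_n\equiv\lambda$.

**Algorithm 3.1.** Choose $\alpha\in(0,2)$, $\mu\in(0,1)$, $\tau_1,\sigma>0$, $\theta\ge0$ and $x_0,x_1\in H_1$. For $n\geq1$, perform the following steps.

**Step 1.** Pick $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le c_n$, and put $y_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Put $w_n=P_C(y_n-\tau_nAy_n)$ and
$$\tau_{n+1}=\min\Big\{\tau_n,\frac{\mu\|y_n-w_n\|}{\|Ay_n-Aw_n\|}\Big\},$$
where $\tau_{n+1}=\tau_n$ if $Ay_n=Aw_n$.

**Step 3.** Put $d_n=y_n-w_n-\tau_n(Ay_n-Aw_n)$ and $v_n=y_n-\alpha\eta_nd_n$. Here $\eta_n=\langle y_n-w_n,d_n\rangle/\|d_n\|^2$, and $\eta_n=0$ if $d_n=0$.

**Step 4.** Put $u_n=Uv_n$ and $x_{n+1}=a_nx_n+(1-a_n)u_n-b_n\sigma Fu_n$.

We first record the standard estimates for Steps 2 and 3.

**Lemma 3.1.** *Under (A1) and (A2), $\inf\tau_n>0$, and there is $M_0$ such that, for all large $n$ and all $p\in VI(C,A)$,*
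$$q_{2/\alpha}(y_n-p,v_n-p)\le0,\qquad\|y_n-w_n\|\le M_0\|y_n-v_n\|.$$

*Proof.* The sequence $\{\tau_n\}$ is nonincreasing and bounded below by $\min\{\tau_1,\mu/K\}$, so $\tau_n/\tau_{n+1}\to1$. Fix $\mu'\in(\mu,1)$. For large $n$ we have $\tau_n\|Ay_n-Aw_n\|\le\mu'\|y_n-w_n\|$, and therefore
$$\langle y_n-w_n,d_n\rangle\ge(1-\mu')\|y_n-w_n\|^2,\qquad\|d_n\|\le(1+\mu')\|y_n-w_n\|.$$
This gives $\eta_n\ge0$ and the second estimate. The projection inequality and pseudomonotonicity give $\langle d_n,w_n-p\rangle\ge0$. Hence
$$\langle y_n-p,y_n-v_n\rangle\ge\alpha\eta_n\langle y_n-w_n,d_n\rangle=\|y_n-v_n\|^2/\alpha,$$
which is the first estimate. □

The next lemma is the main step. It produces a Lyapunov function that responds to a perturbation $e$ with the same linear term as $\|\cdot\|^2$. The idea is to accompany the iterate by a second point that follows a slightly faster chain.

**Lemma 3.2.** *Let $U$ be $(\rho,a)$-passive at $0$, let $\rho'>\rho$, and let $0<t'\le t''<1-a$. Then there are $V:H_1\to\mathbb R$ and $m,M>0$ with $m\|x\|^2\le V(x)\le M\|x\|^2$ such that*
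$$V(z+e)\le V(x)+t\,q_{\rho'}(x,v)-m\|x-Uv\|^2+2\langle z,e\rangle+M\|e\|^2 \tag{3.1}$$
*for all $x,v,e\in H_1$ and $t\in[t',t'']$, where $z=(1-t)x+tUv$.*

*Proof.* Let $V_0(y)\in[0,\infty]$ be the infimum of the costs of the $a$-chains from $0$ to $y$. We allow $N=0$, so $V_0(0)=0$. Appending one step to a chain gives
$$0\le V_0((1-s)y+sUv)\le V_0(y)+s\,q_\rho(y,v),\qquad 0<s\le1-a. \tag{3.2}$$
Since $\min_vq_\rho(y,v)=-\|y\|^2/\rho$, it follows that
$$V_0(y)\ge(1-a)\|y\|^2/\rho. \tag{3.3}$$

By Young's inequality, there is $M_1\geq0$ such that, for all $x,y,v$,
$$(\rho-1)\|v-y\|^2\le(\rho'-1)\|v-x\|^2+M_1\|y-x\|^2. \tag{3.4}$$
Choose $\varepsilon>0$ with $(1+\varepsilon)t''\le1-a$ and $1/\varepsilon\ge M_1+1$, and define
$$E(x,y):=\frac{V_0(y)}{1+\varepsilon}+\frac{\|(1+\varepsilon)x-y\|^2}{\varepsilon(1+\varepsilon)}.$$
Let $V_0(y)<\infty$. Put
$$s=(1+\varepsilon)t,\qquad y^+=(1-s)y+sUv,\qquad\delta=y-x,\qquad\delta^+=y^+-z.$$
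Then $(1+\varepsilon)x-y=\varepsilon x-\delta$, and direct computation gives
$$(1+\varepsilon)z-y^+=\varepsilon x-\delta+s\delta=\varepsilon z-\delta^+,\qquad\delta^+=(1-s)\delta+\varepsilon t(Uv-x). \tag{3.5}$$
Since $s\le1$,
$$\frac{\|\varepsilon x-\delta+s\delta\|^2-\|\varepsilon x-\delta\|^2}{\varepsilon(1+\varepsilon)}=t\Big(2\langle x,\delta\rangle-\frac{2-s}{\varepsilon}\|\delta\|^2\Big)\le t\Big(\|y\|^2-\|x\|^2-\frac{\|\delta\|^2}{\varepsilon}\Big).$$
Adding (3.2) divided by $1+\varepsilon$, and using (3.4), we obtain
$$E(z,y^+)\le E(x,y)+t\,q_{\rho'}(x,v)-t'\|\delta\|^2. \tag{3.6}$$
Also, by (3.5),
$$E(z+e,y^+)=E(z,y^+)+2\langle z,e\rangle-\tfrac2\varepsilon\langle\delta^+,e\rangle+(1+\tfrac1\varepsilon)\|e\|^2. \tag{3.7}$$

By (3.3), there is $\gamma\in(0,t'/2]$ such that $E(x,y)\ge\gamma(\|x\|^2+\|y-x\|^2)$ for all $x,y$. Define
$$V(x):=\inf_y\big\{E(x,y)-\gamma\|y-x\|^2\big\}.$$
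Then $\gamma\|x\|^2\le V(x)\le E(x,0)=(1+1/\varepsilon)\|x\|^2$. From (3.6), (3.7) and Young's inequality, for a constant $M_2$,
$$\begin{aligned}V(z+e)&\le E(z+e,y^+)-\gamma\|\delta^+-e\|^2\\&\le\big[E(x,y)-\gamma\|\delta\|^2\big]+t\,q_{\rho'}(x,v)-\tfrac\gamma2\big(\|\delta\|^2+\|\delta^+\|^2\big)+2\langle z,e\rangle+M_2\|e\|^2.\end{aligned}$$
By (3.5), $\varepsilon t'\|x-Uv\|\le\|\delta\|+\|\delta^+\|$. Inserting this bound and taking the infimum over $y$ proves (3.1). □

**Theorem 3.1.** *Let Assumption 3.1 hold and let $\alpha\rho_a(U)<2$. Then every sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to the solution $x^*$ of (1.1).*

*Proof.* After a translation, $x^*=0$. Choose $\rho<\rho'<\rho''<2/\alpha$ such that $U$ is $(\rho,a)$-passive at $0$. For large $n$, the numbers $t_n=1-a_n$ lie in an interval $[t',t'']\subset(0,1-a)$. Let $V$ be given by Lemma 3.2, and put
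$$z_n=a_nx_n+t_nu_n,\qquad e_n=-b_n\sigma Fu_n,\qquad r_n=\|x_n-u_n\|,\qquad N_n=1+\|x_n\|.$$
Thus $x_{n+1}=z_n+e_n$. Below, $n$ is large and $M'$ denotes constants independent of $n$.

Since $\|y_n-x_n\|\le c_n$, Lemma 3.1 and Young's inequality give
$$q_{\rho'}(x_n,v_n)\le-(2/\alpha-\rho'')\|y_n-v_n\|^2+M'c_nN_n.$$
Next, $\|Fu_n\|\le M'(N_n+r_n)$ and $\|z_n-x_n\|\le r_n$. Hence (A3) gives
$$\langle z_n,Fu_n\rangle\ge\beta\|x_n\|^2+\langle F(0),x_n\rangle-M'r_n(N_n+r_n).$$
As $b_n\to0$, it follows that
$$2\langle z_n,e_n\rangle+M\|e_n\|^2\le-2\sigma b_n\big(\beta\|x_n\|^2+\langle F(0),x_n\rangle\big)+\tfrac m2r_n^2+M'b_n^2N_n^2.$$
We substitute these estimates in (3.1) and use $c_n+b_n^2=o(b_n)$. With $\gamma=\sigma\beta/M$, some $m'>0$ and some $\varepsilon_n\to0$, we get
$$V(x_{n+1})\le(1-\gamma b_n)V(x_n)-m'\big(\|y_n-v_n\|^2+r_n^2\big)+b_n\big(\varepsilon_n-2\sigma\langle F(0),x_n\rangle\big). \tag{3.8}$$
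The last bracket is at most $\frac\gamma2V(x_n)+M'$. Therefore $V(x_{n+1})\le\max\{V(x_n),2M'/\gamma\}$, and $\{x_n\}$ is bounded.

Now let $\liminf_k(V(x_{n_k+1})-V(x_{n_k}))\ge0$. By (3.8), $y_{n_k}-v_{n_k}\to0$ and $r_{n_k}\to0$. Consequently $y_{n_k}-w_{n_k}$, $v_{n_k}-x_{n_k}$ and $v_{n_k}-Uv_{n_k}$ all tend to $0$. By Lemma 2.1 and (A4), every weak cluster point $z$ of $\{x_{n_k}\}$ lies in $\Gamma$, so $\langle F(0),z\rangle\ge0$. Thus the last bracket in (3.8) has nonpositive upper limit along $\{n_k\}$. Lemma 2.2 yields $V(x_n)\to0$, and so $x_n\to0$. □

**Remark 3.1.** The condition $\limsup a_n<1$ is not listed in [2], but it cannot simply be omitted. On $\mathbb R$, take $B=S=I$, $C=\{0\}$, $A=0$, $Fx=x-1$, $\alpha=\sigma=1$, $b_n=1/(n+3)$ and $a_n=1-2b_n$. Then $x_n\equiv1/2$ is generated by the algorithm, while $x^*=0$.

We turn to the converse. It applies in particular when $\alpha\rho_a(U)>2$. The hypothesis on $\ker B$ can always be met by adjoining two variables that $B$ ignores.

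**Theorem 3.2.** *Let $\dim\ker B\ge2$, and suppose that $U$ is not $(2/\alpha,a)$-passive at some $p\in\Omega$. Take $C=H_1$, $Fx=x-p$, $\sigma=\tau_1=1$ and $\theta=0$. Then there exist a monotone, Lipschitz and sequentially weakly continuous operator $A$ with $Ap=0$, a number $\mu\in(0,1)$, sequences satisfying (A5), and starting points for which $\{x_n\}$ does not converge strongly to the solution $p$ of (1.1).*

*Proof.* After a translation, $p=0$. Write $q=q_{2/\alpha}$. Fix a plane $\Pi\subset\ker B$, and write $x=f+h$ with $f\in\Pi^\perp$ and $h\in\Pi$. Then
$$U(f+h)=Uf+h,\qquad Uf\in\Pi^\perp.$$

*Step 1: a closed chain of negative cost.* There is an $a$-chain from $0$ with negative cost. For fixed $v_i$, the cost is continuous in the weights, so we may assume that all $t_i<1-a$.

Run the algorithm from the endpoint of this chain with $A=0$, $a_n\equiv a'\in(a,1)$ and $b_n=b/n$, where $b>0$ is small. Then
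$$x_{n+1}=a'x_n+(1-a'-b_n)Ux_n.$$
If $x_n\not\to0$, the theorem is proved. So suppose that $x_n\to0$. Define $\varepsilon_1=1$ and $\varepsilon_{n+1}=a'\varepsilon_n+1-a'-b_n$. Then $0\le1-\varepsilon_n\le b/(1-a')$, and
$$\frac{x_{n+1}}{\varepsilon_{n+1}}=(1-s_n)\frac{x_n}{\varepsilon_n}+s_nUx_n,\qquad s_n=\frac{1-a'-b_n}{\varepsilon_{n+1}}.$$
For small $b$, we have $s_n\in(0,1-a)$ and
$$q(x_n/\varepsilon_n,x_n)=(1-\varepsilon_n)\big(\tfrac2\alpha(1-\varepsilon_n)-2\big)\|x_n/\varepsilon_n\|^2\le0.$$
Hence the chain can be prolonged indefinitely without increasing its cost, with uniformly bounded points and with endpoints $y_N\to0$.

Keep the $t_i$ and $v_i$, and move $y_0$ from $0$ to $\delta$. This moves $y_i$ to $y_i+\pi_i\delta$, where $\pi_i=\prod_{j<i}(1-t_j)$. The choice $\delta=y_N/(1-\pi_N)$ makes the endpoint equal to the starting point. Since $\|\delta\|\le\|y_N\|/t_0$ and $\sum t_i\pi_i\le1$, the cost $\sum t_iq(y_i,v_i)$ changes by $O(\|y_N\|)$. For large $N$, we obtain a closed chain of negative cost.

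Its $\Pi$-components satisfy $h_{i+1}=h_i+t_i\xi_i$, where $h_i+\xi_i$ is the $\Pi$-component of $v_i$. They contribute
$$\sum_i t_iq(h_i,h_i+\xi_i)\ge\sum_i(\|h_{i+1}\|^2-\|h_i\|^2)=0$$
to the cost. Discarding them, we have a closed chain in $\Pi^\perp$ with $t_i<1-a$ and $\sum t_iq_i<0$, where $q_i=q(y_i,v_i)$. Indices are now taken modulo $N$.

*Step 2: using the plane $\Pi$ to balance each step.* Choose $\ell_i>0$ with $\sum t_i(q_i+\ell_i)=0$. For large $r_0$, define radii by
$$r_{i+1}^2=r_i^2-t_i(q_i+\ell_i).$$
Then $r_N=r_0$, and a generic choice of the $\ell_i$ makes $r_0,\dots,r_{N-1}$ distinct. Let $Y$ be the finite-dimensional span of $\Pi$ and all $y_i,v_i,Uv_i$. The circles $\Sigma_i=\{y_i+h:h\in\Pi,\ \|h\|=r_i\}$ are pairwise disjoint and avoid $0$.

For $x=f+h\in Y$ near $\Sigma_i$ and $\rho$ near $2/\alpha$, we seek $\xi\in\Pi$ with
$$\|h+t_i\xi\|^2=r_{i+1}^2,\qquad q_\rho(f,v_i)+2\langle h,\xi\rangle+\rho\|\xi\|^2=0. \tag{3.9}$$
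Since $\rho>t_i$, this is a nonsingular linear system for the numbers $X=\|\xi\|^2$ and $Z=\langle h,\xi\rangle$. For $x\in\Sigma_i$ and $\rho=2/\alpha$, its solution is
$$X=\frac{\ell_i}{2/\alpha-t_i}>0,\qquad Z=-\frac{q_i}2-\frac X\alpha,$$
which does not depend on $r_0$. Fix $r_0$ so large that $Z^2<\|h\|^2X$ on every $\Sigma_i$. This inequality persists nearby. If $J$ is a rotation of $\Pi$ by a right angle, then
$$\xi=\big(Zh+\sqrt{\|h\|^2X-Z^2}\,Jh\big)/\|h\|^2$$
is a nonzero solution of (3.9), smooth in $(x,\rho)$. Put $T_\rho x=v_i+h+\xi$. Then
$$T_\rho x\ne x,\qquad q_\rho(x,T_\rho x)=0. \tag{3.10}$$

*Step 3: the operator $A$.* For small $\Delta>0$, the compact sets
$$D_i=\{f+h\in Y:\|f-y_i\|\le\Delta,\ |\,\|h\|-r_i|\le\Delta\}$$
have disjoint neighborhoods in $Y$, away from $0$, on which $T_\rho$ is defined for all $\rho$ near $2/\alpha$. Multiply $x-T_\rho x$ by a fixed smooth cutoff that equals $1$ on $D=\bigcup D_i$ and has compact support in these neighborhoods. We obtain maps $g_\rho:Y\to Y$ that vanish on a fixed ball about $0$, and that are bounded and Lipschitz continuous uniformly in $\rho$. For small $\varepsilon>0$, put
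$$\rho=2/\alpha+2\varepsilon,\qquad A=I-\varepsilon\,g_\rho\circ P_Y.$$
Then $A$ is strongly monotone, Lipschitz and sequentially weakly continuous, and $A0=0$. Moreover, $A$ fixes every point $\varepsilon g_\rho(x)$.

Let $x\in D$ and $g=g_\rho(x)$. By (3.10), $g\neq0$ and $\langle x,g\rangle=(1/\alpha+\varepsilon)\|g\|^2$. Steps 2 and 3 of the algorithm, applied at $x$ with $\tau_n=1$, give $w=d=\varepsilon g$ and $\eta=1/(\alpha\varepsilon)$. Their output is therefore $x-g=T_\rho x$. Furthermore,
$$\|x-w\|^2-\|Ax-Aw\|^2=\|x-\varepsilon g\|^2-\|x-2\varepsilon g\|^2=\varepsilon(2/\alpha-\varepsilon)\|g\|^2>0.$$
By compactness, there is $\mu\in(0,1)$ with $\|Ax-Aw\|\le\mu\|x-w\|$ on $D$. With this $\mu$, we have $\tau_n=1$ as long as the iterates stay in $D$.

*Step 4: the orbit.* Take $x_1\in\Sigma_0$, $b_n=b/n$, and $a_n=1-t_i$ for $n-1\equiv i \pmod N$. Suppose that $x_n=f+h\in D_i$. Then $u_n=Uv_i+h+\xi\in Y$ is bounded by a constant $M_3$ independent of $n$ and $b$, and
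$$x_{n+1}=\big[(1-t_i)f+t_iUv_i\big]+\big[h+t_i\xi\big]-b_nu_n.$$
The first bracket is within $(1-t_i)\Delta$ of $y_{i+1}$, and the second has norm $r_{i+1}$. If $bM_3\le\Delta\min_jt_j$, then $x_{n+1}\in D_{i+1}$. By induction, the sequence stays in the compact set $D$, which does not contain $0$. □

## 4. APPLICATIONS AND EXAMPLES

In this section, we compute or estimate the threshold. We begin by comparing passivity with the demimetric property.

**Proposition 4.1.** (i) *If $U$ is $(\rho,a)$-passive at $p$, then, for all $v$,*
$$(2-\rho)\|v-Uv\|^2\le2\langle v-Uv,v-p\rangle,\qquad(1-a)\|Uv-p\|\le\rho\|v-p\|. \tag{4.1}$$

(ii) *Let $S$ be $\kappa$-generalized demimetric, and put $k=1-2/\bar\kappa$, where $\bar\kappa=\lambda\kappa\|B\|^2$. If $k\le0$, then $U$ is $(1,0)$-passive at every $p\in\Omega$. If $0<k<a$, then $\rho_a(U)\le1+ak/(a-k)$.*

*Proof.* Let $p=0$.

(i) Take $v_i\equiv v$ and $t_i\equiv1-a$, so that $y_i\to Uv$. Dividing (2.1) by $N$ and letting $N\to\infty$ gives $q_\rho(Uv,v)\ge0$, which is the first inequality. For the second, (3.2) gives $V_0((1-a)Uv)\le(1-a)\rho\|v\|^2$, and we apply (3.3).

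(ii) We have $\|v-Uv\|^2\le\bar\kappa\langle v-Uv,v\rangle$, that is, $\|Uv\|^2\le\|v\|^2+k\|v-Uv\|^2$. Along an $a$-chain,
$$\|y_{i+1}\|^2-\|y_i\|^2\le t_i\big(\|v_i\|^2-\|y_i\|^2+k\|v_i-Uv_i\|^2-a\|y_i-Uv_i\|^2\big).$$
The sum of the last two terms in the bracket is nonpositive if $k\le0$. It is at most $\frac{ak}{a-k}\|v_i-y_i\|^2$ if $0<k<a$. Summing over $i$ proves the claim. □

For $k>0$, part (ii) gives $\alpha\rho_a(U)<2$ whenever $1/k>1/a+\alpha/(2-\alpha)$. Rearranging shows that this is (1.3), with $a$ in place of $a_n$. Thus Theorem 3.1 contains both that range and the range of [2] for constant $\lambda$.

In the other direction, let $\alpha>1$ and $\dim\ker B\ge2$. By part (i) and Theorem 3.2, convergence for all data forces
$$\|v-Uv\|^2\le\frac{\alpha}{\alpha-1}\langle v-Uv,v-p\rangle,\quad\forall v\in H_1,\ \forall p\in\Omega. \tag{4.2}$$
So an over-relaxed step does need a demimetric inequality.

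**Theorem 4.1.** *Let $S$ be bounded and linear, and let $\rho\ge1$ and $p\in\Omega$. Then $U$ is $(\rho,0)$-passive at $p$ if and only if $U$ has a unitary $\rho$-dilation.*

*Proof.* By linearity we may take $p=0$. Write $v_i=y_i+\xi_i$. If all $t_i=1$, then $y_i=\sum_{j<i}U^{i-j}\xi_j$, and the cost equals
$$\rho\sum_i\|\xi_i\|^2+2\sum_{j<i}\langle U^{i-j}\xi_j,\xi_i\rangle. \tag{4.3}$$
If (4.3) is always nonnegative, then so is its real part for complex $\xi_i$, as we see by separating real and imaginary parts. Lemma 2.3, with $T_n=U^n/\rho$ for $n\ge1$, gives the dilation.

Conversely, let $U^n=\rho PW^n$ on the complexification of $H_1$, where $P$ is the projection onto that space. Given a chain from $0$, put
$$\omega_0=0,\qquad\omega_{i+1}=(1-t_i)\omega_i+t_iW(\omega_i+\xi_i).$$
Each $\omega_i$ is a linear combination of vectors $W^jx$ with $j\ge1$ and $x\in H_1$, and $PW=UP$ on such vectors. Induction gives $\rho P\omega_i=y_i$. By convexity,
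$$\rho\|\omega_{i+1}\|^2\le(1-t_i)\rho\|\omega_i\|^2+t_i\rho\|\omega_i+\xi_i\|^2=\rho\|\omega_i\|^2+t_iq_\rho(y_i,v_i).$$
Summation gives (2.1). □

Hence, for linear $S$ and $a=0$, the parameter $\alpha$ corresponds to the class of operators with a unitary $(2/\alpha)$-dilation. Only in the limit $\alpha\to2$ does this reduce to $\|U\|\le1$.

**Example 4.1.** Let $B:\mathbb R^d\to\mathbb R^2$, $d\ge2$, be the projection onto the first two coordinates. Let $\lambda=1$ and $S(s_1,s_2)=(\gamma s_2,0)$ with $\gamma>0$. Then $U=S\oplus I$, and (A4) holds. For $\gamma<2$, the best demimetric constant of $S$ is $\kappa=2/(2-\gamma)$. For $\gamma\ge2$, $S$ is not generalized demimetric.

Since $S^2=0$, the first block contributes at least $(\rho-\gamma)\sum_i\|B\xi_i\|^2$ to (4.3). The identity block contributes a nonnegative amount. By the proof of Theorem 4.1, $\rho_0(U)\le\max\{1,\gamma\}$. So Theorem 3.1 applies whenever $\alpha\gamma<2$.

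Now let $\alpha\gamma>2$. Take $A=0$, $C=\{(z_1,\dots,z_d):z_1=z_2\}$, $F=I$, $\sigma=1$, $\theta=0$, and start at the first unit vector. Then
$$x_{n+1}=\big(a_n+(1-a_n-b_n)\alpha\gamma/2\big)x_n.$$
This diverges for every $\mu$ and all sequences satisfying (A5) and $a_n+b_n<1$. Table 1 compares the ranges. For $\alpha>1$, the example also shows that the constant in (4.2) is sharp.

**Table 1.** Upper limits for $\gamma$ in Example 4.1.

| | $\alpha=0.5$ | $\alpha=1.1$ | $\alpha=1.5$ |
|---|---|---|---|
| $\bar\kappa<2$, as in [2] | $1$ | $1$ | $1$ |
| (1.3), with the best choice of $a_n$ | $1.75$ | $1.45$ | $1.25$ |
| Exact threshold $2/\alpha$ | $4$ | $20/11$ | $4/3$ |

For nonlinear $S$, the next result shows that, when $\alpha<1$, the demimetric inequality is needed only up to a gradient.

**Theorem 4.2.** *Put $R=I-S$ and $\ell=\lambda\|B\|^2$, and let $\gamma>0$ and $L_0\ge0$. Suppose that for each $p\in\Omega$ there is $\psi:H_2\to\mathbb R$, with $L_0$-Lipschitz gradient, such that*
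$$\|Rs-\nabla\psi(s)\|^2\le\gamma\langle Rs,s-Bp\rangle,\quad\forall s\in H_2. \tag{4.4}$$
*If $\ell\le2/(\gamma+2L_0)$, then $\rho_0(U)\le2$. Consequently, under Assumption 3.1, Algorithm 3.1 converges strongly to $x^*$ for every $\alpha<1$.*

*Proof.* After translations, $p=0$ and $\psi(0)=0$. Put $\Psi(v)=2\lambda\psi(Bv)$. For $v,v'\in H_1$, let $r=RBv$, $\delta=B(v-v')$ and $G=r-\nabla\psi(Bv)$. The Lipschitz continuity of $\nabla\psi$ gives
$$-2\langle\nabla\psi(Bv),\delta\rangle\ge2\psi(Bv')-2\psi(Bv)-L_0\|\delta\|^2.$$
Since $1/\ell-L_0\ge\gamma/2$, we obtain
$$\begin{aligned}\|v\|^2-\|Uv\|^2+\|Uv-v'\|^2&=2\lambda\langle r,Bv\rangle-2\lambda\langle r,\delta\rangle+\|v-v'\|^2\\&\ge\Psi(v')-\Psi(v)+\lambda\big(2\langle r,Bv\rangle-2\langle G,\delta\rangle+\tfrac\gamma2\|\delta\|^2\big)\\&\ge\Psi(v')-\Psi(v),\end{aligned}$$
where the last step uses (4.4). The function
$$V_1(y)=\sup_{v'}\{\|y\|^2-\|y-v'\|^2+\Psi(v')\}$$
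is convex and nonnegative, and
$$V_1(Uv)\le\|v\|^2+\Psi(v)\le V_1(y)+q_2(y,v).$$
In particular, $V_1(0)=V_1(U0)=0$. By convexity, $V_1(y_{i+1})\le V_1(y_i)+t_iq_2(y_i,v_i)$ along every chain from $0$. This gives (2.1). □

**Example 4.2.** Let $H_2=X\times Z$ be a product of Hilbert spaces. Let $\varphi:X\to\mathbb R$ be $m_0$-strongly convex with $L_\varphi$-Lipschitz gradient, and let $D:X\to Z$ be a nonzero bounded linear operator. The saddle operator for minimizing $\varphi(s)$ subject to $Ds=c$ is
$$F_2(s,\zeta)=(\nabla\varphi(s)+D^*\zeta,\ c-Ds).$$
Assume that it has a zero $(s^*,\zeta^*)$. Take $Q=H_2$, $S=I-F_2$ and $B$ surjective. Since $F_2$ is maximal monotone, (A4) holds.

The Lagrangian $\psi=\varphi(s)+\langle\zeta,Ds-c\rangle$ satisfies $F_2-\nabla\psi=(0,-2D(s-s^*))$. Hence (4.4) holds with $\gamma=4\|D\|^2/m_0$ and $L_0=L_\varphi+\|D\|$. Under Assumption 3.1, the method therefore converges for every $\alpha<1$ if
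$$\lambda\|B\|^2\le\big(L_\varphi+\|D\|+2\|D\|^2/m_0\big)^{-1}.$$

On the other hand, if $D^*\zeta\ne0$, then $F_2(s^*,\zeta^*+\zeta)$ is nonzero and orthogonal to $(0,\zeta)$. So $S$ is not generalized demimetric, and (4.2) fails. If $\alpha>1$ and $\dim\ker B\ge2$, the method fails for some data, however small $\lambda$ is.

Finally, we return to $S_Q=P_Q(I-\nu F_2)$ and ask which cost operators are admissible for every $Q$. We call $F_2$ *$\beta_0$-cocoercive up to scaling*, where $\beta_0>0$, if for all $s,s^*\in H_2$ there is $t\ge0$ such that
$$\langle F_2s-tF_2s^*,s-s^*\rangle\ge\beta_0\|F_2s-tF_2s^*\|^2. \tag{4.5}$$
Such operators are pseudomonotone. They include $s\mapsto\phi(s)Gs$ for any cocoercive $G$ and any function $\phi:H_2\to(0,1]$; take $t=\phi(s)/\phi(s^*)$. For cocoercive $F_2$, part (i) below is known; see [15].

**Theorem 4.3.** (i) *Let $F_2$ be $\beta_0$-cocoercive up to scaling, and let $0<\nu<4\beta_0$. Then, for every closed convex $Q$ with $VI(Q,F_2)\ne\emptyset$, the mapping $S_Q$ is $\kappa$-generalized demimetric with $\kappa=4\beta_0/(4\beta_0-\nu)$.*

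(ii) *Suppose that $F_2$ is not $\beta_0$-cocoercive up to scaling for any $\beta_0>0$. Then, for all $\nu,\lambda>0$, $\rho\ge1$ and $a\in[0,1)$, there is a segment $Q$ such that $I-\lambda(I-S_Q)$ is not $(\rho,a)$-passive at some point of $VI(Q,F_2)$.*

*Proof.* For $s\in H_2$ and $s^*\in VI(Q,F_2)$, write $d=s-s^*$ and $r=s-S_Qs$.

(i) Let $h=F_2s-tF_2s^*$ be as in (4.5). We have $\langle r-\nu F_2s,d-r\rangle\ge0$ and $\langle F_2s^*,d-r\rangle\ge0$. Therefore
$$\langle r,d-r\rangle\ge\nu\langle h,d-r\rangle\ge\nu\big(\beta_0\|h\|^2-\langle h,r\rangle\big)\ge-\frac{\nu}{4\beta_0}\|r\|^2,$$
which is the assertion.

(ii) Suppose that passivity holds for all segments, including single points. By (4.1), there is $c\ge1$, independent of the segment, of $s$ and of $s^*$, such that
$$\|r\|\le c\|d\|,\qquad\langle r,d\rangle\ge-c\|r\|^2. \tag{4.6}$$
Put $G=\nu F_2$ and $\beta_1=1/(128c^3)$. By hypothesis, (4.5) fails for $G$ and $\beta_1$ at some pair $s\ne s^*$. This means that the ray $\{Gs-tGs^*:t\ge0\}$ misses the closed ball with center $d/(2\beta_1)$ and radius $\|d\|/(2\beta_1)$. Strict separation gives a unit vector $e$ such that
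$$\langle e,Gs^*\rangle\ge0,\qquad g:=-\frac{\langle e,Gs\rangle}{\|d\|}>\frac{\varepsilon}{2\beta_1},\qquad\text{where }\varepsilon:=1-\frac{\langle e,d\rangle}{\|d\|}\in[0,2].$$

Let $x\in(0,g]$ satisfy $1-\varepsilon+x\ge0$, and let $Q$ be the segment from $s^*$ to $s^*+(1-\varepsilon+x)\|d\|e$. Then $s^*\in VI(Q,F_2)$, and $S_Qs$ is the second endpoint. Thus $r=d_\perp-x\|d\|e$, where $d_\perp=d-\langle e,d\rangle e$ satisfies $\|d_\perp\|^2\le2\varepsilon\|d\|^2$. Now (4.6) gives
$$x\le c,\qquad x(1-\varepsilon)\le4c\varepsilon+cx^2.$$
If $g>c$, the choice $x=g$ is allowed and contradicts the first inequality. So $g\le c$, and hence $\varepsilon<1/(64c^2)$. We may then take $x=\min\{g,1/(4c)\}$, and the second inequality gives $x\le16c\varepsilon$. But both $g$ and $1/(4c)$ exceed $16c\varepsilon$, a contradiction. □

In case (i), suppose that $F_2$ is also Lipschitz continuous and satisfies (2.2) on $Q$. Then Lemma 2.1 yields (A4), and Theorem 3.1 applies when $\lambda\kappa\|B\|^2\le2$.

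In case (ii), Proposition 4.1(ii) shows that the mappings $S_Q$ have no common demimetric constant, whatever $\nu$ is. Moreover, Theorem 3.2 applies with $B$ the projection of $H_2\times\mathbb R^2$ onto $H_2$. Hence no choice of $\nu$, $\lambda$, $\alpha$ and $a$ makes the method work for every $Q$ and all remaining data.

## 5. CONCLUSION

For a constant step size $\lambda$, the behavior of the projection and contraction method for the BSVIP is governed by $\alpha\rho_a(U)$. Below $2$, the method converges strongly under Assumption 3.1. Above $2$, it fails for some data, provided that $\dim\ker B\ge2$. For linear $S$ and $a=0$, the threshold is described by unitary $\rho$-dilations. Under-relaxation admits mappings that are not generalized demimetric.

We have not decided the borderline $\alpha\rho_a(U)=2$, nor the converse when $\dim\ker B<2$. The number $\mu$ in Theorem 3.2 depends on the problem and may be close to $1$, so the general threshold for a prescribed $\mu$ also remains open.
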